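# Follow the Money: Securing Equal Share When Only Winners Are Seen

Claude

*Autonomous unpublished manuscript*

## Abstract

In a symmetric zero-sum game whose opponents share a strategy, a learner can secure an equal share by copying an opponent's last action. This requires an unbiased sample of the opponents' play, but many competitions disclose only what the winners did. We show that this censored feedback is enough. The learner keeps her action until she loses. After losing an amount $\ell\le 1$, she switches with probability $\ell$ to the action of a winner, drawn in proportion to winnings.

The rule has no parameters and uses no knowledge of the game. Against fixed opponents in any $n$-player game, its expected total loss over $T$ rounds is at most $\ln(nT)+4$, whatever the number of actions. For every $n\ge3$, some game forces every algorithm to lose $\ln T-O(\ln\ln T)$, so the leading constant is optimal. When the opponents' strategy drifts obliviously by a total of $D\le T$, the same rule attains the minimax rate, which is $\Theta(\ln T+\sqrt{DT})$ for each fixed $n\ge3$. In winner-take-all games, copying the last winner wins at least $T/n-1$ rounds in expectation. If only the top scorer is disclosed in a general game, no algorithm secures an equal share.

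## 1 Introduction

Equilibrium strategies give no useful guarantee in games with more than two players. Ge, Wang, Li and Jin (2024) proposed a different target for symmetric constant-sum games, an *equal share* of the total payoff. They showed that it is attainable when the opponents draw their actions from a common, slowly changing *meta-strategy*. Their simplest algorithm, behavior cloning, repeats the last action of player 2. Its guarantee does not depend on the number of actions, because a sample from the meta-strategy breaks even against that meta-strategy.

This argument needs player 2's action to be visible however well it did. In practice, visibility often depends on success. Tournaments publish the winning decks and line-ups, tenders publish the successful bids, and losing poker hands are usually thrown away unseen. The resulting sample favors lucky actions. It also depends on the learner, since her own action affects who wins. Much of the meta-strategy may never be shown at all. This raises our first question:

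**Can a learner who sees only the winners secure an equal share, in games of any size?**

If she can, it remains to measure what the censoring costs:

**How much must she lose, against fixed and against changing opponents?**

We answer both questions. A *winner* is a player with positive payoff, and the *shortfall* is the learner's expected total loss over $T$ rounds.

1. We identify what does not work. Copying a winner without regard to the stakes has linear shortfall. If only the top scorer is disclosed, every algorithm has linear shortfall in some game. The payoff-variation budget of Ge et al. also stops being informative: the shortfall can be linear when that budget is zero.

2. We give a rule, *Follow the Money*, that secures an equal share in every symmetric zero-sum game. It stores one action and never estimates the meta-strategy. The analysis treats the learner as a Markov chain whose transitions follow the flow of money between actions.

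3. We prove that the rule is minimax optimal, even among algorithms that know the game and have unlimited memory. Against fixed opponents the bounds agree in the leading constant. Against oblivious drift they agree with no logarithmic gap.

The table compares the two kinds of feedback for fixed $n\ge3$ and total-variation drift $D\le T$.

| Actions disclosed | Fixed opponents | Oblivious drift $D$ |
|---|---|---|
| All (Ge et al., 2024) | $O(1)$ | $O(1+D)$ |
| Winners only (this paper) | $(1+o(1))\ln T$ | $\Theta(\ln T+\sqrt{DT})$ |

### 1.1 Related work

**Equal share.** The objective and the model of identical opponents are due to Ge et al. (2024). Each of their algorithms uses opponents' actions that our protocol may hide. A bandit algorithm such as Exp3 (Auer et al., 2002) still applies. It gives shortfall $O(\sqrt{AT\log A})$ against fixed opponents with $A$ actions, which is vacuous when $A\ge T$.

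**Proportional imitation.** The idea of switching with probability proportional to a payoff difference is due to Schlag (1998). For two players, our rule is proportional imitation applied to one's own opponent. Schlag shows that the average payoff of an imitating population improves. The counterpart here is Lemma 1(c), which describes one update of a learner distributed exactly like the population. Our learner starts anywhere and moves away from a population that does not follow her, so that one-step fact does not bound her payoff.

**Imitation in repeated games.** Duersch, Oechssler and Schipper (2012) characterize the two-player games in which imitating a more successful opponent cannot be exploited. Ueda (2022) treats multiplayer versions of that rule. These results restrict the game and allow arbitrary opponents, whereas we restrict the opponents and allow every game. Feldman, Kalai and Tennenholtz (2010) study two-player games with the opposite feedback, in which actions are seen and payoffs are hidden. For two-player tournaments the winner-stays Markov chain is classical; see Laslier and Laslier (2013) and the references there.

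**Other sources of ideas.** The observation that sampling only successes favors risky behavior appears in Denrell (2003). Testing a Markov generator against the logarithm of a density is a standard device, in the spirit of Donsker and Varadhan (1975). Our hard games resemble the combination locks used for lower bounds in reinforcement learning.

## 2 Preliminaries

**Notation.** The action set $\mathcal A$ is finite, and $\Delta(\mathcal A)$ is the set of distributions on it. For a measure $m$, a function $f$ and a Markov kernel $K$, we write $\langle m,f\rangle=\sum_a m(a)f(a)$, $|m|=\sum_a m(a)$ and $(mK)(b)=\sum_a m(a)K(a,b)$. Total variation distance is $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. If $f$ takes values in an interval of length $\Lambda$, then $|\langle p-q,f\rangle|\le\Lambda\,\mathrm{TV}(p,q)$.

### 2.1 Symmetric games and equal share

A game has $n\ge2$ players. Given their actions, a payoff vector $r\in[-1,1]^n$ with $\sum_i r_i=0$ is drawn, possibly deterministically. The game is *symmetric*: permuting the actions permutes the law of $r$ in the same way.

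The learner is player 1. In round $t$ she plays $a_1^t$, and the opponents draw their actions independently from a meta-strategy $y^t\in\Delta(\mathcal A)$. Let $u_y(a)$ be her expected payoff for action $a$ against meta-strategy $y$. An equal share is a payoff of zero, and her **shortfall** is
$$S(T)=-\mathbb E\sum_{t=1}^T r_1^t .$$

### 2.2 Winners-only feedback

**Learning protocol.** After round $t$ the learner observes $r^t$. She observes the action $a_j^t$ of opponent $j$ only if $r_j^t>0$. Our algorithm uses nothing else. Our lower bounds allow the learner to know the game, the horizon and the drift budget.

**Opponents.** The opponents are *fixed* if $y^t\equiv y$, and *oblivious* if the sequence $(y^t)$ is chosen in advance. They are *reactive* if $y^t$ may depend on everything that happened before round $t$, including the learner's coins. They have *drift at most $D$* if
$$\mathbb E\sum_{t=1}^{T-1}\mathrm{TV}(y^t,y^{t+1})\le D .$$
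Ge et al. use the payoff variation $V_T=\sum_{t<T}\|u_{y^{t+1}}-u_{y^t}\|_\infty$, which is at most $2(n-1)D$ for oblivious opponents. With all actions visible, they prove $S(T)\le 1+V_T$ for behavior cloning.

## 3 Insufficiency of Cloning a Winner

The direct adaptation of behavior cloning copies a winner whenever there is one. It fails with two actions.

**Example 1.** Three players choose 0 or 1, and nothing is paid if they agree. Otherwise the side playing 1 collects a total of $1/4$ from the other side with probability $2/3$, and pays it a total of $1$ with probability $1/3$. Each side splits its gain or loss equally.

Against the uniform meta-strategy, $u_y(1)=-1/12$ and $u_y(0)=1/12$. The winners play 1 two thirds of the time. A learner who clones them does the same and loses $1/36$ per round in the long run. A successful rule must take account of how much is lost.

## 4 Limits on Securing Equal Share

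Two impossibility results explain our choice of feedback and of drift measure.

**Disclosing only the top scorer.** One might expect the best performer at the table to be the only one worth seeing.

**Proposition 1.** Suppose that an action is disclosed only if its payoff is positive and the largest at the table. For every $T$ there is a three-player game in which every algorithm has $S(T)\ge T/18-1$ against some fixed opponents.

The reason is that the only profitable action may always finish second.

**Bounding only the payoff variation.** With full observation, a small $V_T$ suffices for an equal share. Under censoring, the opponents can change what is disclosed without changing any expected payoff.

**Proposition 2.** Under winners-only feedback, for every $T$ there is a three-player game in which every algorithm has $S(T)\ge T/8-1$ against some oblivious opponents with $V_T=0$.

We therefore assume that all winners are disclosed, and we measure the drift of the meta-strategy itself.

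## 5 A Provably Optimal Algorithm

Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

> **Algorithm 1: Follow the Money**
>
> 1. Start with any action.
> 2. After round $t$, keep the current action with probability $1-(r_1^t)^-$.
> 3. Otherwise draw a player $j$ with probability proportional to $(r_j^t)^+$ and adopt $a_j^t$.

### 5.1 Fixed opponents

**Theorem 1.** In every $n$-player symmetric zero-sum game, against any fixed opponents and from any initial action, Algorithm 1 satisfies
$$S(T)\le \ln(nT)+4\qquad\text{for all }T\ge1 .$$
Moreover, its average realized payoff converges almost surely to a nonnegative limit.

To see the idea, let $k(a,b)$ be the probability that a learner playing $a$ copies $b$. Then $y(a)k(a,b)$ is the rate at which money flows from $a$ to $b$ in the population. Suppose that her chain has a stationary law $\pi$ with positive density $\rho=\pi/y$. Her payoff is
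$$\langle\pi,u_y\rangle=\sum_{a,b}\pi(a)k(a,b)\Big(\frac{\rho(b)}{\rho(a)}-1\Big)\ \ge\ \sum_{a,b}\pi(a)k(a,b)\ln\frac{\rho(b)}{\rho(a)}=0,$$
where the last equality is stationarity. The chain can mix arbitrarily slowly, so the proof in Appendix B works with its occupation measure over the $T$ rounds.

**Winner-take-all games.** Suppose that each round has exactly one winner, drawn from a law that depends symmetrically on the actions. No transitivity is assumed. In this case the logarithm disappears.

**Theorem 2.** In every symmetric $n$-player winner-take-all game, against any fixed opponents and from any initial action, a learner who always plays the previous winner's action wins at least $T/n-1$ of the first $T$ rounds in expectation.

Equivalently, a reigning champion who faces $n-1$ fresh challengers each round keeps the title with long-run frequency at least $1/n$, in every such game.

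### 5.2 Adaptive opponents

The same algorithm handles drift without tuning or restarts.

**Theorem 3 (Oblivious opponents).** Against oblivious opponents with drift at most $D$, Algorithm 1 satisfies
$$S(T)\le \ln(nT^2)+5+\Big(19+2\,(nD/T)^{1/4}\ln n\Big)\sqrt{nDT}.$$

**Theorem 4 (Reactive opponents).** Against reactive opponents with drift at most $D$, Algorithm 1 satisfies
$$S(T)\le\big(\ln(nT^2)+3\big)\big(1+3\sqrt{nDT}\big).$$

**Matching lower bounds.** Both the logarithm and the square root are unavoidable.

**Theorem 5.** There is an absolute constant $T_0$ such that, for all $n\ge3$ and $T\ge T_0$, there is an $n$-player game in which every algorithm has
$$S(T)\ge \ln T-8\ln\ln T-6$$
against some fixed opponents.

**Theorem 6.** Let $n\ge3$ and $1/T\le nD\le T$. There is an $n$-player game in which every algorithm has
$$S(T)\ge\tfrac1{16}\sqrt{nDT}$$
against some oblivious opponents with drift at most $D$.

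Fix $n\ge3$ and take the worst case over games. Theorems 1 and 5 show that the minimax shortfall against fixed opponents is $(1+o(1))\ln T$. Theorems 3, 5 and 6 show that against oblivious drift it is
$$\Theta\big(\ln T+\min\{T,\sqrt{DT}\}\big).$$
The factor $\sqrt n$ in the drift term is also tight whenever $1/T^2\le nD/T\le(\ln n)^{-4}$.

## 6 Conclusion

An equal share does not require an unbiased view of the opponents. It is enough to see the winners and to copy them in proportion to the money lost to them. Censoring raises the shortfall from a constant to $\ln T$ against fixed opponents, and raises the drift term from $D$ to $\sqrt{DT}$.

Three points remain open. We do not know whether the additive $\ln n$ in Theorem 1 is necessary for the best algorithm. Our bounds for reactive opponents differ by a logarithmic factor. Finally, our hard games have action sets that grow with $T$, and we have not determined the optimal rates for small action sets.

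## Appendix A. Proofs for Section 4

In both proofs $M=2T^2$. Profiles are listed up to permutation, and unlisted profiles pay zero to everyone.

### A.1 Proof of Proposition 1

The actions are the elements of $\mathbb Z_3$ and symbols $z_1,\dots,z_M$. For $b\in\mathbb Z_3$ and $i\ne j$, set
$$(b,\,b+1,\,z_i)\mapsto(-1,\tfrac23,\tfrac13),\qquad (b,\,z_i,\,z_j)\mapsto(1,-\tfrac12,-\tfrac12).$$
Draw $\theta$ uniformly from $\{1,\dots,M\}$. Let $y$ put mass $1/2$ on $z_\theta$ and $1/6$ on each element of $\mathbb Z_3$. Then
$$u_y(b)=\tfrac16\big(-1+\tfrac23\big)=-\tfrac1{18},\qquad u_y(z_i)=\tfrac16\cdot\tfrac13-\tfrac12\cdot\tfrac12<-\tfrac1{18}\quad(i\ne\theta).$$

Consider the modified process in which any $z_i$ played by the learner is scored as though $i\ne\theta$. There her shortfall is at least $T/18$. Every disclosed action lies in $\mathbb Z_3$, so her actions in this process are independent of $\theta$. She therefore plays $z_\theta$ in some round with probability at most $T/M$.

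Outside that event the real and modified processes coincide. Their expected total payoffs thus differ by at most $2T\cdot T/M=1$. The claimed bound holds on average over $\theta$, and hence for some $\theta$. ∎

### A.2 Proof of Proposition 2

The actions are $w_1,\dots,w_M$ and $z_1,\dots,z_M$. For distinct $w,w'$ of the first kind and distinct $z,z'$ of the second, set
$$(w,w,z)\mapsto(-\tfrac14,-\tfrac14,\tfrac12),\qquad (w,w,w')\mapsto(\tfrac14,\tfrac14,-\tfrac12),\qquad (w,z,z')\mapsto(1,-\tfrac12,-\tfrac12).$$
Draw $\theta,\theta_1,\dots,\theta_T$ independently and uniformly from $\{1,\dots,M\}$, and let $y^t$ be uniform on $\{w_{\theta_t},z_\theta\}$. The expected payoffs in round $t$ are:

- $\frac12\cdot(-\frac14)=-\frac18$ for $w_{\theta_t}$;
- $\frac14\cdot(-\frac12)=-\frac18$ for every other $w_i$;
- $\frac14\cdot\frac12=\frac18$ for $z_\theta$;
- $\frac18-\frac12\cdot\frac12=-\frac18$ for every other $z_i$.

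Thus $u_{y^t}$ does not depend on $t$, and $V_T=0$.

Modify the process so that the learner's action is always scored as different from both $w_{\theta_t}$ and $z_\theta$. Her shortfall is then $T/8$. No opponent playing $z_\theta$ ever wins, so $a_1^t$ is independent of $(\theta,\theta_t)$. It lies in $\{w_{\theta_t},z_\theta\}$ with probability $1/M$. The comparison in A.1 completes the proof. ∎

## Appendix B. Proofs for Section 5

### B.1 Guarantees for the algorithm

#### B.1.1 Two lemmas

For a payoff vector $r\neq 0$ define
$$F_{ij}=\frac{r_i^-\,r_j^+}{\sum_l r_l^+},$$
and let $F=0$ if $r=0$. Because $\sum_l r_l^+=\sum_l r_l^-$, we have $F_{ii}=0$, $\sum_jF_{ij}=r_i^-$ and $\sum_iF_{ij}=r_j^+$. Algorithm 1 copies player $j$ with probability $F_{1j}$.

Fix $y$. With expectations taken when the learner plays $a$ against $y$, put
$$g(a)=\mathbb E\,r_1^+,\qquad \ell(a)=\mathbb E\,r_1^-,\qquad k(a,b)=\mathbb E\sum_{j\ge2}F_{1j}\mathbf 1\{a_j=b\}.$$
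Then $u_y=g-\ell$. The learner's transition kernel is $K_y(a,b)=k(a,b)+(1-\ell(a))\mathbf 1\{a=b\}$.

**Lemma 1.** For all actions $a,b$ and meta-strategies $y,y'$:

(a) $\sum_b k(a,b)=\ell(a)$.

(b) $k(a,b)\le(n-1)y(b)$.

(c) $\sum_a y(a)k(a,b)=y(b)g(b)$.

(d) $\mathrm{TV}(K_y(a,\cdot),K_{y'}(a,\cdot))\le(n-1)\mathrm{TV}(y,y')$ and $|u_y(a)-u_{y'}(a)|\le2(n-1)\mathrm{TV}(y,y')$.

*Proof.* Part (a) follows from $\sum_jF_{1j}=r_1^-$, and (b) from $F_{1j}\le1$.

For (c), draw all $n$ actions independently from $y$. Exchanging players 1 and $j$ preserves the joint law of actions and payoffs. Hence
$$\sum_a y(a)k(a,b)=\sum_{j\ge2}\mathbb E\big[F_{1j}\mathbf 1\{a_j=b\}\big]=\sum_{j\ge2}\mathbb E\big[F_{j1}\mathbf 1\{a_1=b\}\big]=y(b)g(b).$$

For (d), both quantities depend on $y$ only through the law $y^{\otimes(n-1)}$ of the opponents' actions. Replacing $y$ by $y'$ moves this law by at most $(n-1)\mathrm{TV}(y,y')$. ∎

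For a nonnegative measure $m$ and thresholds $0<\lambda\le R/e$, define the clipped density and its logarithm
$$\psi_{m,y}(a)=\min\Big\{R,\ \max\Big\{\lambda,\frac{m(a)}{y(a)}\Big\}\Big\},\qquad \varphi_{m,y}=\ln\psi_{m,y}.$$
Here $0/0=0$, and $x/0=\infty$ for $x>0$. The function $\varphi_{m,y}$ takes values in an interval of length $\Lambda=\ln(R/\lambda)$.

**Lemma 2.** For every nonnegative measure $m$,
$$\langle m,u_y\rangle\ \ge\ \langle mK_y-m,\ \varphi_{m,y}\rangle-\lambda-\frac{e(n-1)|m|^2}{R}.$$

*Proof.* We drop the subscripts. For every $b$ we have $m(b)\ge y(b)(\psi(b)-\lambda)$. Since $0\le g\le1$, Lemma 1(c) gives
$$\langle m,g\rangle\ge\sum_{a,b}y(a)k(a,b)\psi(b)-\lambda .$$
Subtracting $\langle m,\ell\rangle$ and using Lemma 1(a),
$$\langle m,u\rangle\ge\sum_{a,b}k(a,b)\big(y(a)\psi(b)-m(a)\big)-\lambda. \tag{1}$$

Let $H=\{b:\psi(b)>R/e\}$. On $H$ we have $\psi>\lambda$, so $m\ge\psi y$ there. Thus $y(H)\le e|m|/R$. We claim that for all $a,b$,
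$$y(a)\psi(b)-m(a)\ \ge\ m(a)\big(\varphi(b)-\varphi(a)-\mathbf 1\{b\in H\}\big). \tag{2}$$

- If $\psi(a)<R$, then $y(a)\ge m(a)/\psi(a)$. The left side is at least $m(a)(\psi(b)/\psi(a)-1)$, which is at least $m(a)(\varphi(b)-\varphi(a))$.
- If $\psi(a)=R$, the bracket on the right is at most $-1$, while the left side is at least $-m(a)$.

Now substitute (2) into (1). We have $\sum_{a,b}m(a)k(a,b)(\varphi(b)-\varphi(a))=\langle mK-m,\varphi\rangle$. By Lemma 1(b), $\sum_a m(a)\sum_{b\in H}k(a,b)\le(n-1)|m|\,y(H)$. ∎

#### B.1.2 Proof of Theorem 1

Write $K=K_y$. Let $a_0$ be the initial action and $\ell_0=\ell(a_0)$. If $\ell_0=0$ the learner never loses, so assume $\ell_0>0$.

**The first copy.** Let $\tau$ be the first round after which step 3 is executed. Put
$$\alpha_h=\Pr(\tau=h)=\ell_0(1-\ell_0)^{h-1},\qquad \beta_h=\Pr(\tau\le h).$$
The expected payoff in rounds $t\le\min\{\tau,T\}$ is at least $-\ell_0\,\mathbb E\tau=-1$. The first copied action is independent of $\tau$. By Lemma 1(b), its law satisfies
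$$\nu=k(a_0,\cdot)/\ell_0\le(n-1)y/\ell_0 .$$

Let $\mu(a)$ be the expected number of rounds $t$ with $\tau<t\le T$ and $a_1^t=a$. The expected payoff in these rounds is $\langle\mu,u_y\rangle$. Given $\tau$, the action in round $\tau+1+s$ has law $\nu K^s$. Setting $\nu_h=\nu K^{T-h}$, we get
$$\mu=\sum_{h=1}^T\beta_{h-1}\nu_h,\qquad \mu K-\mu=\sum_{h=1}^T\alpha_h\nu_h-\beta_T\,\nu. \tag{3}$$

All these measures are supported on the support of $y$. Apply Lemma 2 to $\mu$ with $\lambda=1$, and let $R\to\infty$. With $\psi=\max\{1,\mu/y\}$ and $\varphi=\ln\psi$, this gives
$$\langle\mu,u_y\rangle\ge\sum_{h=1}^T\alpha_h\langle\nu_h,\varphi\rangle-\beta_T\langle\nu,\varphi\rangle-1. \tag{4}$$

**The initial term.** By Jensen's inequality and $|\mu|\le T$,
$$\langle\nu,\varphi\rangle\le\ln\langle\nu,1+\mu/y\rangle\le\ln\big(1+(n-1)T/\ell_0\big)\le\ln(nT/\ell_0).$$

**The terminal term.** For every $h\ge1$ we have, pointwise,
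$$\varphi\ge\ln h-(h-1)/\psi .$$
For $h=1$ this says $\varphi\ge0$. For $h\ge2$, apply $\ln x\ge1-1/x$ to $x=\psi/(h-1)$ and use $1+\ln(h-1)\ge\ln h$.

Since $\alpha_h$ is nonincreasing, $(h-1)\alpha_h\le\beta_{h-1}$. Together with (3) and $\mu/\psi\le y$, this yields
$$\sum_{h=1}^T\alpha_h\langle\nu_h,\varphi\rangle\ge\sum_{h=1}^T\alpha_h\ln h-\langle\mu,1/\psi\rangle\ge\sum_{h=1}^T\alpha_h\ln h-1.$$

**Combining the terms.** Insert both estimates in (4) and add the loss up to the first copy:
$$S(T)\le3+\sum_{h=1}^T\alpha_h\ln\frac{nT}{\ell_0h}\le3+\ln(nT)+\mathbb E\Big(\ln\frac1{\ell_0\tau}\Big)^+ .$$
We have $\Pr(\ell_0\tau\le v)\le v$ for all $v>0$. The last expectation is therefore at most $\int_0^\infty e^{-s}ds=1$, which proves the bound.

**Almost sure convergence.** The learner's actions form a finite Markov chain. Their empirical distribution converges almost surely to the stationary law $\pi$ of some recurrent class. Lemma 2 with $m=\pi$, $\lambda\to0$ and $R\to\infty$ gives $\langle\pi,u_y\rangle\ge0$. The terms $r_1^t-u_y(a_1^t)$ are bounded martingale differences, so their average tends to zero almost surely. ∎

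#### B.1.3 Proof of Theorem 2

Let $W$ be the winner. Put $w(a)=\Pr(W=1\mid a_1=a)$ and $K(a,b)=\Pr(a_W=b\mid a_1=a)$. Let $a_0$ be the initial action and $\ell_0=1-w(a_0)$. The claim is immediate if $\ell_0=0$ or $T=1$, so assume otherwise.

Let $\tau$ be the first round that the learner does not win, and let $\nu\le(n-1)y/\ell_0$ be the law of the action she then copies. Define $\alpha_h,\beta_h,\mu$ as in B.1.2, so that (3) holds. Put
$$s=\mathbb E\min\{\tau,T\}=\beta_T/\ell_0 .$$
Then $|\mu|=T-s>0$ and $\beta_T\nu\le(n-1)s\,y$. The expected number of wins is $s-\beta_T+\langle\mu,w\rangle$.

On the support of $y$, let $\rho=\mu/y$ and $f=\rho-|\mu|$. Then $\langle y,f\rangle=0$. Let $v=\langle y,f^2\rangle$, which also equals $\langle\mu,f\rangle$. Draw all $n$ actions independently from $y$, and put $\bar f=\frac1n\sum_if(a_i)$. By symmetry, $\mathbb E[\rho(a_i)f(a_W)]$ does not depend on $i$. Hence
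$$\langle\mu K,f\rangle=\mathbb E[\rho(a_1)f(a_W)]=|\mu|\,\mathbb Ef(a_W)+\mathbb E[\bar f\,f(a_W)].$$

We have $\mathbb E\bar f^2=v/n$ and $\mathbb Ef(a_W)^2\le\sum_i\mathbb Ef(a_i)^2=nv$. By Cauchy–Schwarz, the last term above is at most $v=\langle\mu,f\rangle$. Since $\mu K-\mu$ has total mass zero and $\rho\ge0$, equation (3) gives
$$|\mu|\,\mathbb Ef(a_W)\ge\langle\mu K-\mu,f\rangle=\langle\mu K-\mu,\rho\rangle\ge-\beta_T\langle\nu,\rho\rangle\ge-(n-1)s\,|\mu|.$$

Symmetry also gives $\mathbb Ef(a_W)=n\langle\mu,w\rangle-|\mu|$. Therefore
$$\langle\mu,w\rangle\ge\frac{|\mu|-(n-1)s}{n}=\frac Tn-s .$$
The expected number of wins is at least $T/n-\beta_T\ge T/n-1$. ∎

#### B.1.4 Proof of Theorem 3

Splitting time into blocks would cost a logarithm in every block. We avoid this by averaging over a smooth sliding window.

Let $x^t$ be the law of $a_1^t$ for $1\le t\le T$. Extend $x^t$ and $y^t$ to all integers $t$ with period $T$, and write $K_t=K_{y^t}$ and $u^t=u_{y^t}$. All sums over $t$ run over one period. The periodic sequence has drift at most $2D$ per period, so
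$$\sum_t\mathrm{TV}(y^t,y^{t+s})\le2|s|D\qquad(s\in\mathbb Z). \tag{5}$$
The defect $\xi^t=x^tK_t-x^{t+1}$ vanishes unless $T$ divides $t$. In that case it is a difference of two probability vectors.

Fix $\gamma\in(0,1]$, and let $(w_s)_{s\in\mathbb Z}$ be the probability distribution proportional to $e^{-\gamma|s|}$. It satisfies $\sum_sw_s|s|=1/\sinh\gamma\le1/\gamma$. Define
$$m^t=\sum_sw_sx^{t+s},\qquad\varphi^t=\varphi_{m^t,y^t}.$$
Neighboring weights differ by a factor $e^{\pm\gamma}$, so
$$e^{-\gamma}m^t\le m^{t+1}\le e^\gamma m^t\quad\text{pointwise}. \tag{6}$$

**Step 1: the effect of smoothing on the payoff.** By periodicity, Lemma 1(d) and (5),
$$\sum_t\langle m^t,u^t\rangle=\sum_sw_s\sum_t\langle x^t,u^{t-s}\rangle\le-S(T)+\frac{4nD}{\gamma}. \tag{7}$$

**Step 2: the smoothed laws nearly follow the chain.** We have
$$m^tK_t-m^{t+1}=\sum_sw_s\big[x^{t+s}(K_t-K_{t+s})+\xi^{t+s}\big].$$
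For each $s$, at most one $t$ in a period has $\xi^{t+s}\ne0$. By Lemma 1(d) and (5),
$$\sum_t\langle m^tK_t-m^{t+1},\varphi^t\rangle\ge-\Lambda\Big(\frac{2nD}\gamma+1\Big). \tag{8}$$

**Step 3: a potential.** Let
$$\Phi(m,y)=\max_{\varphi:\,\mathcal A\to[\ln\lambda,\ln R]}\ \langle m,\varphi\rangle-\langle y,e^\varphi\rangle .$$
Maximizing each coordinate separately shows that $\varphi_{m,y}$ is a maximizer. Also $|\Phi(m,y)-\Phi(m,y')|\le R\,\mathrm{TV}(y,y')$.

Put $\chi^t=\varphi_{m^{t+1},y^t}$. By (6), $\|\chi^t-\varphi^t\|_\infty\le\gamma$ and $\|m^{t+1}-m^t\|_1\le e^\gamma-1\le2\gamma$. Using $\chi^t$ as a test function in $\Phi(m^t,y^t)$,
$$\Phi(m^{t+1},y^t)-\Phi(m^t,y^t)\le\langle m^{t+1}-m^t,\chi^t\rangle\le\langle m^{t+1}-m^t,\varphi^t\rangle+2\gamma^2 .$$
The increments $\Phi(m^{t+1},y^{t+1})-\Phi(m^t,y^t)$ sum to zero over a period. With the Lipschitz bound in $y$ and (5), this gives
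$$\sum_t\langle m^{t+1}-m^t,\varphi^t\rangle\ge-2\gamma^2T-2RD. \tag{9}$$

**Step 4: choice of thresholds.** Apply Lemma 2 to each pair $(m^t,y^t)$, sum over $t$, and use (7)–(9):
$$S(T)\le\Lambda+\lambda T+\frac{enT}R+2\gamma^2T+2RD+\frac{(2\Lambda+4)\,nD}\gamma. \tag{10}$$

Let $\sigma=\sqrt{nD/T}$, so that $\sigma T=\sqrt{nDT}$. If $\sigma>1$ the theorem follows from $S(T)\le T$, and if $\sigma=0$ it follows from Theorem 1. Otherwise set
$$\delta=\max\{\sigma,1/T\},\qquad\lambda=\delta,\qquad R=en/\delta,\qquad\gamma=\sqrt\delta .$$
We bound the terms of (10) in order.

- The first is $\Lambda=1+\ln(n/\delta^2)\le1+\ln(nT^2)$.
- The next three sum to $4\delta T\le4+4\sigma T$.
- The fifth is at most $2e\,\sigma T$.
- The last is at most $(6+2\ln n+4\ln(1/\sigma))\,\sigma^{3/2}T$. Since $\sqrt\sigma\ln(1/\sigma)\le2/e$, this is at most $(9+2\sqrt\sigma\ln n)\,\sigma T$.

As $4+2e+9<19$, the theorem follows. ∎

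#### B.1.5 Proof of Theorem 4

Take $\lambda=1/T$ and $R=enT$, so that $\Lambda=1+\ln(nT^2)$. Let $\mathcal G_t$ be the history just before the opponents draw their actions in round $t$. It includes $a_1^t$ and $y^t$.

Split the rounds into $\lceil T/B\rceil$ consecutive blocks of length at most $B\le T$. Consider a block $I$ with first round $s$, and condition on $\mathcal G_s$. Put $y=y^s$. Let $m$ be the average over $t\in I$ of the conditional law of $a_1^t$, and let $\varphi=\varphi_{m,y}$. These objects are $\mathcal G_s$-measurable.

Let $D_I$ be the realized drift inside $I$. By Lemma 1(d), for $t\in I$,
$$\mathbb E[r_1^t\mid\mathcal G_t]\ge u_y(a_1^t)-2nD_I,\qquad \sum_bK_y(a_1^t,b)\varphi(b)\ge\mathbb E[\varphi(a_1^{t+1})\mid\mathcal G_t]-\Lambda nD_I .$$
Summing the second inequality over $I$ and telescoping gives
$$|I|\,\langle mK_y-m,\varphi\rangle\ge-\Lambda-\Lambda nB\,\mathbb E[D_I\mid\mathcal G_s].$$
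The first inequality and Lemma 2 then give
$$\mathbb E\Big[\sum_{t\in I}r_1^t\ \Big|\ \mathcal G_s\Big]\ge-(\Lambda+2)\big(1+nB\,\mathbb E[D_I\mid\mathcal G_s]\big).$$
Summing over blocks, $S(T)\le(\Lambda+2)(\lceil T/B\rceil+nBD)$.

If $nD>T$ the theorem follows from $S(T)\le T$. Otherwise choose $B=\min\{T,\lfloor\sqrt{T/(nD)}\rfloor\}$, with $B=T$ if $D=0$. Then $\lceil T/B\rceil\le1+2\sqrt{nDT}$ and $nBD\le\sqrt{nDT}$. ∎

### B.2 Matching lower bounds

#### B.2.1 A family of games

Fix $n\ge3$, an integer $L\ge1$, and probabilities $P(i,j)$ for $0\le i<j\le L$. Let $M=40T^2$. The actions are the strings over $\{1,\dots,M\}$ of lengths $1,\dots,L+1$. Strings of length $L+1$ are *keys*, and shorter strings are *hints*. Write $z_{\le j}$ for the prefix of $z$ of length $j$, and $c(a,z)$ for the length of the longest common prefix of $a$ and $z$.

An ordered pair of distinct players, a *payer* and a *payee*, is *eligible* if:

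- the other $n-2$ players all play the same key $z$;
- the payee plays a hint $z_{\le j}$;
- the payer plays a string $a$ with $i=c(a,z)<j$.

In that case the payer pays 1 to the payee with probability $P(i,j)$. No other payments are made.

At most one pair is eligible. If the payer holds a key, then the payee is the only player with a hint, and the payer is the only player whose string does not extend that hint. If the payer holds a hint, any other eligible pair must consist of the same two players with their roles reversed. Each of their hints would then be a strictly shorter prefix of $z$ than the other, which is impossible. The game is therefore well defined, symmetric and zero-sum.

**The opponents.** Draw a key $z$ uniformly at random. The meta-strategies below are supported on $z$ and its prefixes, with weights that do not depend on $z$. The lengths of the opponents' actions are thus independent of $z$. It suffices to bound the shortfall on average over $z$.

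Call a round a *$j$-round* if exactly one opponent plays the hint $z_{\le j}$ and all the other opponents play $z$.

**Removing lucky guesses.** Let $N_t\le L$ be the greatest length of an opponent's action disclosed before round $t$, with $N_t=0$ if there is none. Define a *corrected process* as follows. Whenever the learner submits a string $a$ with $c(a,z)>N_t$, its symbol in position $N_t+1$ is silently changed.

Let $\omega$ collect the learner's coins, the chance moves and the lengths of the opponents' actions. Given $\omega$, the payoffs in round $t$ depend on the learner's string only through its length and through $\min\{c(a,z),N_t\}$. Any disclosed opponent's action is a prefix of $z_{\le N_{t+1}}$.

By induction, changing $z$ beyond position $N_t$ changes neither $N_t$ nor the learner's observations before round $t$. Given $\omega$, $N_t$ and $z_{\le N_t}$, the next symbol of $z$ is therefore uniform. A correction occurs in each round with probability at most $1/M$. The real and corrected processes agree until the first correction, so
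$$S(T)\ge S_{\rm corr}(T)-2T^2/M=S_{\rm corr}(T)-\tfrac1{20}. \tag{11}$$

In the corrected process, let $c\le N_t$ be the length of the common prefix of $z$ and the learner's action. The rules imply three facts.

- **(F1)** She can pay only in a $j$-round with $j>c$. In such a round she pays with probability $P(c,j)$.
- **(F2)** She can be paid only in an $i$-round with $1\le i<c$, and then with probability at most $P(i,c)$.
- **(F3)** $N_t$ can increase only when she pays. If she is the payee, no opponent is disclosed. If she is neither payer nor payee, the disclosed hint is a prefix of both $z$ and her own action, so its length is at most $c$.

We also use the following estimate. If hints have total probability $Q\le1/n$ and $z_{\le j}$ has probability $q_j$, then a $j$-round has probability
$$p_j=(n-1)\,q_j(1-Q)^{n-2}\ge nq_j(1-1/n)^{n-1}\ge nq_j/e. \tag{12}$$

#### B.2.2 Proof of Theorem 5

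We make longer hints more common, while every hint loses to the next one at the same rate. Each hint short of the last then pays out more than it takes in.

Let $h=\ln T$, and set
$$L=\lceil h^4\rceil,\qquad \kappa=\frac LT\Big(1-\frac1h\Big),\qquad H=\ln\frac T{eL^2},\qquad\theta=e^{H/L}.$$
For large $T$ we have $0<H\le h$. The fixed opponents play $z_{\le j}$ with probability $q_j=\theta^{j-L}/(nL)$ for $1\le j\le L$, and play $z$ otherwise. Then $Q\le1/n$, and (12) gives
$$p_j\ge\frac{\theta^{-L}}{eL}=\frac LT\ge\kappa .$$
Set $P(j-1,j)=\kappa/p_j$, and set all other $P(i,j)$ to zero.

Consider a round of the corrected process. If $N_t<L$, then $c<L$, and by (F1) the learner pays with probability $p_{c+1}\cdot\kappa/p_{c+1}=\kappa$. By (F2) she cannot be paid if $c\le1$. If $c\ge2$ she is paid with probability at most $p_{c-1}\cdot\kappa/p_c=\kappa/\theta$. Since $N_t$ is nondecreasing,
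$$S_{\rm corr}(T)\ge\kappa T\big(1-1/\theta-\Pr(N_T=L)\big). \tag{13}$$

By (F1) and (F3), $N_t$ increases by at most one per round, with conditional probability at most $\kappa$. So $N_T$ is stochastically dominated by a binomial variable $X$ with mean $\kappa T=L-L/h$. Bernstein's inequality states that
$$\Pr(X\ge\mathbb EX+x)\le\exp\Big(-\frac{x^2}{2(\mathbb EX+x/3)}\Big).$$
With $x=L/h$, it gives $\Pr(N_T=L)\le e^{-L/(2h^2)}\le e^{-h^2/2}$. Hence $\kappa T\Pr(N_T=L)\le1$ for large $T$.

Using $1-e^{-x}\ge x-x^2/2$,
$$\kappa T(1-1/\theta)\ge\Big(1-\frac1h\Big)\Big(H-\frac{H^2}{2L}\Big)\ge H-2 .$$
With (11) and (13), for large $T$,
$$S(T)\ge H-4=\ln T-2\ln L-5\ge\ln T-8\ln\ln T-6 .$$
None of the conditions on $T$ involves $n$. ∎

#### B.2.3 Proof of Theorem 6

Here a small part of the population repeatedly moves to a longer hint, and the learner pays once for each hint she meets.

Set $P\equiv1$ and
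$$B=\big\lceil\sqrt{T/(nD)}\,\big\rceil,\qquad L=\lfloor T/B\rfloor,\qquad q=\frac1{nB}.$$
The hypothesis gives $1\le B\le T$ and $B\le2\sqrt{T/(nD)}$. Hence $L\ge T/(2B)\ge\frac14\sqrt{nDT}$.

Divide the first $LB$ rounds into $L$ epochs of length $B$. In epoch $j$ the opponents play $z_{\le j}$ with probability $q$, and $z$ otherwise. They keep the last meta-strategy in any remaining rounds. Their drift is
$$(L-1)q\le \frac{T}{nB^2}\le D .$$

In the corrected process, $N_t\le j$ throughout epoch $j$, and $N_t\le j-1$ at its start. During that epoch every opponent's string has length at least $j\ge c$. By (F2) the learner is not paid. The same holds in the remaining rounds.

By (F1) and (F3), $N_t$ stays below $j$ until the first $j$-round of epoch $j$. If such a round occurs, the learner pays 1 in it. By (12), it occurs with probability at least
$$1-\Big(1-\frac1{eB}\Big)^B\ge1-e^{-1/e}>0.3 .$$
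Thus $S_{\rm corr}(T)\ge0.3L$, and (11) gives
$$S(T)\ge0.3L-\tfrac1{20}\ge\tfrac L4\ge\tfrac1{16}\sqrt{nDT}.\qquad∎$$
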